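# On the Invariance Barrier in Constrained Nonlinear Systems: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note concerns the maximal robust positively invariant set of a smooth, forward complete nonlinear system with regular state constraints and a disturbance confined to a compact set. Esterhuizen, Aschenbruck and Streif showed that a trajectory which follows the boundary of this set, and reaches a constraint in finite time, satisfies the maximum principle with zero Hamiltonian and arrives tangentially. We prove their theorem by differentiating one scalar function along two curves, without any result from optimal control. The proof needs neither their convexity assumptions nor their finite-horizon assumption, and it applies to every constraint active at arrival. The equalities that involve the disturbance at the single instant of arrival require its value there to be normalised.

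**Keywords:** invariant sets, state constraints, barriers, nonlinear systems

## 1. Introduction

Invariant sets are a standard means of guaranteeing that a disturbed system respects its constraints [2]. The largest set that gives this guarantee for every disturbance is the *maximal robust positively invariant set* (MRPI). Esterhuizen, Aschenbruck and Streif [1] described its boundary by adapting the theory of barriers of De Doná and Lévine [3]. Their main result, [1, Thm. 1], gives necessary conditions for trajectories on the *invariance barrier*, the part of the boundary where no constraint is active. Related work covers semipermeable boundaries in viability theory [4, 5] and planar invariance kernels [6]. Recent studies of boundary trajectories of invariant sets [7] and of safe sets [8] take Pontryagin's maximum principle as their starting point.

The proof sketched in [1] has four stages. It establishes tangentiality, shows that the trajectory lies on the boundary of a reachable set, invokes the geometric maximum principle [9, Ch. 4], and then uses the perturbation cone to identify the final adjoint and the value of the Hamiltonian.

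In this note one observation replaces all four stages. Fix a time on the trajectory, apply the remainder of its disturbance to an arbitrary state, and evaluate the constraint at the arrival time. The resulting function of the state is nonpositive on the MRPI, it vanishes at the trajectory's current point, and its gradient there is the adjoint. Differentiating it along two curves in the MRPI gives the Hamiltonian conditions, and tangentiality is their limit at the arrival time. The only tool is the dependence of the solution of a differential equation on its initial state, which we prove in Appendix A.

The ingredients have precedents. Using the cost of a frozen optimal control as a test function, with the adjoint as its gradient, is the idea by which Barron and Jensen [10] derive the maximum principle from dynamic programming. The inequality between velocities and outer normals of an invariant set is the easy half of Nagumo's theorem (see [2]). The adjoint also appears as a normal to the boundary in [5, 7]. Our contribution is to apply the test function directly to the MRPI, which yields the whole theorem with no value function or Hamilton–Jacobi equation.

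Section 2 fixes the system and the assumptions, and Section 3 shows that the MRPI is closed. Section 4 contains the central argument, from which Section 5 deduces tangentiality. Section 6 states the theorem, Section 7 gives an example, and Section 8 concludes.

## 2. The Constrained System

The system and its constraints are

$$\dot x(t)=f(x(t),d(t)),\qquad x(t_0)=x_0,\qquad d\in\mathcal D, \tag{1}$$

$$g_i(x(t))\le 0,\qquad t\ge t_0,\quad i=1,\dots,p, \tag{2}$$

with $x(t)\in\mathbb R^n$. The assumptions are numbered as in [1].

- **(A1)** $\mathcal D$ consists of all measurable maps from $[t_0,\infty)$ into a compact convex set $D\subset\mathbb R^m$.
- **(A2)** $f$ is $C^2$ in $x\in\mathbb R^n$ and in $d$ near $D$.
- **(A3)** For each initial state and each $d\in\mathcal D$, equation (1) has a unique absolutely continuous solution, defined for all $t\ge t_0$.
- **(A4)** Each set $f(x,D)$ is convex.
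- **(A5)** Each $g_i$ is $C^2$, and the equation $g_i=0$ defines a manifold.

We read (A2) and (A5) in the usual way. In (A2), $f$ and $\partial f/\partial x$ are jointly continuous on $\mathbb R^n\times D$, as the maximum principle invoked in [1] also requires. In (A5), $\nabla g_i\ne0$ wherever $g_i=0$. Section 7 shows that the theorem fails without this regularity.

We write $x^{(d,y,t)}$ for the solution with disturbance $d$ that starts from $y$ at time $t$. Gradients are row vectors, and $L_fg_i(x,v)\triangleq\nabla g_i(x)f(x,v)$. The active indices at $x$ form the set $\mathbb I(x)\triangleq\{i:g_i(x)=0\}$. Finally,

$$G\triangleq\{x:\max_i g_i(x)\le0\},\quad G_-\triangleq\{x:\max_i g_i(x)<0\},\quad G_0\triangleq\{x:\mathbb I(x)\neq\emptyset\}.$$

## 3. Basic properties of the MRPI

**Definition 1.** A set is *robust positively invariant* (an RPI) if no solution of (1) that starts in it ever leaves it. The MRPI, denoted $\mathcal M$, is the union of the RPIs contained in $G$.

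Since (1) is time-invariant, the starting time plays no role in this definition or in (A3).

**Proposition 1.** *Under (A1)–(A3), $\mathcal M$ is a closed RPI.*

*Proof.* A union of RPIs is an RPI. Each map $y\mapsto x^{(d,y,t_0)}(t)$ therefore sends $\mathcal M$ into itself. It is continuous (Lemma A), so it also sends the closure of $\mathcal M$ into itself. As $G$ is closed, this closure is an RPI contained in $G$, and hence equals $\mathcal M$. ∎

## 4. The Hamiltonian on the boundary of the MRPI

The invariance barrier is the set $[\partial\mathcal M]_-\triangleq\partial\mathcal M\cap G_-$. The theorem of [1] concerns the following curves.

**Definition 2.** A solution $\xi=x^{(\bar d,\bar x,t_0)}$ is a *barrier trajectory* if, for some finite $\bar t>t_0$, we have $\xi(t)\in[\partial\mathcal M]_-$ for all $t\in[t_0,\bar t)$ and $z\triangleq\xi(\bar t)\in G_0$.

**Remark 1.** To guarantee that such curves exist, [1] adds:

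- **(A6)** For some finite $T$, $\mathcal M$ equals the set of initial states from which all solutions stay in $G$ during $[t_0,T]$.

Existence plays no part in the proof of the theorem. For completeness it is proved in Appendix B.

Fix a barrier trajectory. By Proposition 1 it lies in $\mathcal M$. Let $E$ be the set of $t\in(t_0,\bar t)$ at which $\dot\xi(t)$ exists and equals $f(\xi(t),\bar d(t))$. By the definition of a solution, $E$ has full measure in $(t_0,\bar t)$.

For $i\in\mathbb I(z)$, define $\lambda_i$ by the adjoint equation

$$\dot\lambda_i(t)=-\Big(\frac{\partial f}{\partial x}(\xi(t),\bar d(t))\Big)^T\lambda_i(t),\qquad \lambda_i(\bar t)=\nabla g_i(z)^T. \tag{3}$$

This equation is linear with measurable, locally bounded coefficients. It therefore has a unique solution on $[t_0,\infty)$, absolutely continuous on compact intervals.

**Proposition 2.** *Assume (A1)–(A3) and (A5). Along a barrier trajectory, every $i\in\mathbb I(z)$ satisfies*

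$$\lambda_i(t)^Tf(\xi(t),v)\le0\qquad\text{for all } t\in[t_0,\bar t],\ v\in D, \tag{4}$$

$$\lambda_i(t)^Tf(\xi(t),\bar d(t))=0\qquad\text{for all } t\in E. \tag{5}$$

*Proof.* Fix $t\in[t_0,\bar t]$ and define

$$\varphi(y)\triangleq g_i\big(x^{(\bar d,y,t)}(\bar t)\big),\qquad y\in\mathbb R^n .$$

Since $\mathcal M$ is an RPI contained in $G$, we have $\varphi\le0$ on $\mathcal M$. Moreover $\varphi(\xi(t))=g_i(z)=0$, so $\xi(t)$ maximises $\varphi$ over $\mathcal M$. By Lemma A, $\varphi$ is differentiable and $\nabla\varphi(\xi(t))=\lambda_i(t)^T$.

Let $\gamma$ be the solution that starts from $\xi(t)$ at time $t$ under the constant disturbance $v$. It is $C^1$ and stays in $\mathcal M$, so the function $s\mapsto\varphi(\gamma(s))$, $s\ge t$, is largest at $s=t$. Its right derivative there is nonpositive, which is (4).

The curve $\xi$ also stays in $\mathcal M$, so $s\mapsto\varphi(\xi(s))$, with the same function $\varphi$, is largest at $s=t$. If $t\in E$, this maximum is attained at an interior point of differentiability. The derivative there is zero, which is (5). ∎

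## 5. Tangentiality at the final time

The tangentiality condition of [1] involves $\bar d(\bar t)$. This single value can be changed at will without affecting $\xi$, $\lambda_i$ or $E$, so a statement about it needs a normalisation. We use the following one:

$$\bar d(\bar t)=\lim_{k\to\infty}\bar d(t_k)\quad\text{for some sequence } t_k\in E \text{ with } t_k\to\bar t. \tag{N}$$

Condition (N) holds automatically if $\bar d$ is left-continuous at $\bar t$, or if $\bar t$ is a Lebesgue point of $\bar d$. In every case it can be arranged by redefining $\bar d(\bar t)$, because $D$ is compact. A redefinition of this kind is also made in the proof of [3, Prop. 6.1].

**Proposition 3.** *Assume (A1)–(A3) and (A5). For a barrier trajectory satisfying (N) and every $i\in\mathbb I(z)$,*

$$\max_{v\in D}L_fg_i(z,v)=L_fg_i(z,\bar d(\bar t))=0 .$$

*Proof.* At $t=\bar t$, inequality (4) reads $L_fg_i(z,v)\le0$ for all $v\in D$. Now put $t=t_k$ in (5) and let $k\to\infty$. Continuity of $\lambda_i$, $\xi$ and $f$ gives $L_fg_i(z,\bar d(\bar t))=0$. ∎

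## 6. Necessary conditions for the invariance barrier

The following statement contains [1, Thm. 1], which assumes all of (A1)–(A6).

**Theorem 1.** *Assume (A1)–(A3) and (A5), read as in Section 2. Let $\xi$ be a barrier trajectory with disturbance $\bar d$, reaching $z\in G_0$ at time $\bar t$, and let $\bar d(\bar t)$ be normalised by (N). Let $i^*$ be any index in $\mathbb I(z)$. Then the adjoint equation (3) has an absolutely continuous maximal solution $\lambda$ with $\lambda(\bar t)=\nabla g_{i^*}(z)^T$. This solution never vanishes, and*

$$\max_{v\in D}\lambda(t)^Tf(\xi(t),v)=\lambda(t)^Tf(\xi(t),\bar d(t))=0 \tag{6}$$

*for almost every $t\in[t_0,\bar t]$. In addition,*

$$\max_{v\in D}\max_{i\in\mathbb I(z)}L_fg_i(z,v)=\max_{i\in\mathbb I(z)}L_fg_i(z,\bar d(\bar t))=L_fg_{i^*}(z,\bar d(\bar t))=0. \tag{7}$$

*Proof.* Take $\lambda=\lambda_{i^*}$. It solves a homogeneous linear equation and $\lambda(\bar t)\ne0$ by (A5), so it never vanishes. Proposition 2 gives (6) for every $t\in E$, and Proposition 3 gives (7). ∎

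**Remark 2.** In [1] the index $i^*$ is selected by the middle equality of (7). Theorem 1 shows that every active index qualifies. Only the two terms of (7) that contain $\bar d(\bar t)$ depend on (N). The existence of the nonzero adjoint, condition (6) and the vanishing of the first term of (7) hold whatever value $\bar d(\bar t)$ has.

**Remark 3.** The proof uses no convexity and no second derivatives. It does use invariance under *every* disturbance, so it does not transfer as it stands to the admissible set of [3].

**Remark 4.** One could instead observe that $(\bar d,\bar t)$ maximises $g_i(x^{(d,\bar x,t_0)}(t))$ over all $(d,t)$, and quote the maximum principle for a Mayer problem with free final time. That moves the work into the quoted theorem. Its usual proof estimates needle variations at Lebesgue points and needs a further argument for the vanishing of the Hamiltonian. Proposition 2 obtains both conclusions from the chain rule.

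## 7. Example

Let $t_0=0$ and consider

$$\dot x_1=x_2+d,\qquad \dot x_2=-1,\qquad D=[-1,0],\qquad g_1=x_1,\qquad g_2=x_2-1 .$$

From the initial state $y$, the largest possible value of $x_1(t)$ is $y_1+y_2t-t^2/2$. Hence

$$\mathcal M=\{y:\ y_2\le1,\ \ y_1+\tfrac12\max(y_2,0)^2\le0\},$$

and (A1)–(A6) hold with $T=1$.

For $0<\bar t<1$, the disturbance $\bar d\equiv0$ gives the barrier trajectory $\xi(t)=(-r^2/2,\,r)$, where $r=\bar t-t$. It ends at $z=(0,0)$. The function in the proof of Proposition 2 is $\varphi(y)=y_1+ry_2-r^2/2$, whose zero set is the tangent line to the barrier at $\xi(t)$. Its gradient gives $\lambda(t)=(1,r)^T$. Thus $\lambda(t)^Tf(\xi(t),v)=v$, in agreement with (6).

The example also shows that neither (N) nor the regularity in (A5) can simply be omitted.

- Resetting $\bar d(\bar t)=-1$ leaves the trajectory unchanged but gives $L_fg_1(z,\bar d(\bar t))=-1$, so (7) fails.
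- Replacing $g_1$ by $x_1^3$ leaves its zero set, $\mathcal M$ and the barrier unchanged. But then $\nabla g_1(z)=0$, so the solution of (3) is identically zero.

## 8. Conclusion

For smooth, forward complete systems with regular constraints, the conditions of [1] on barrier trajectories are first-order conditions for maximising one differentiable function over the MRPI. Differentiation along a solution with constant disturbance shows that the Hamiltonian is nonpositive, and differentiation along the barrier trajectory shows that it attains zero. Ultimate tangentiality is the same statement at the arrival time.

## Appendix A. Dependence on the initial state

The following fact is classical.

**Lemma A.** *Assume (A1)–(A3). Fix $d\in\mathcal D$ and $t_0\le t\le\tau$, and put $F(y)\triangleq x^{(d,y,t)}(\tau)$. Then $F$ is continuous. If $h:\mathbb R^n\to\mathbb R$ is $C^1$, then $h\circ F$ is differentiable at every $y$, with gradient $\lambda(t)^T$, where*

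$$\dot\lambda(s)=-A(s)^T\lambda(s),\qquad\lambda(\tau)=\nabla h(F(y))^T,\qquad A(s)\triangleq\frac{\partial f}{\partial x}\big(x^{(d,y,t)}(s),d(s)\big).$$

*Proof.* Put $\delta(s)\triangleq x^{(d,y+w,t)}(s)-x^{(d,y,t)}(s)$. Let $K$ be the compact set of points within distance $1$ of the arc $x^{(d,y,t)}([t,\tau])$, and let $L$ bound $\|\partial f/\partial x\|$ on $K\times D$.

As long as $|\delta|\le1$ we have $|\dot\delta|\le L|\delta|$ almost everywhere, so Gronwall's inequality gives $|\delta(s)|\le e^{L(\tau-t)}|w|$. For small $w$ this bound is less than $1$, and it therefore holds on all of $[t,\tau]$. In particular, $F$ is continuous.

Since $\partial f/\partial x$ is uniformly continuous on $K\times D$, it follows that $\dot\delta=A\delta+o(|w|)$, uniformly for almost all $s\in[t,\tau]$. Hence $\frac{d}{ds}(\lambda^T\delta)=\lambda^T(\dot\delta-A\delta)=o(|w|)$. Integrating over $[t,\tau]$ gives

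$$h(F(y+w))-h(F(y))=\lambda(\tau)^T\delta(\tau)+o(|w|)=\lambda(t)^Tw+o(|w|).\qquad ∎$$

## Appendix B. Existence of barrier trajectories

Nothing in this appendix is used in the proof of Theorem 1. The argument is essentially that of [1, Prop. 4], and it rests on two published facts.

1. Under (A1)–(A3), the solutions that start in a given compact set are uniformly bounded on $[t_0,T]$ [11, Prop. 5.1].
2. Under (A1)–(A4), every uniformly bounded sequence of solutions on $[t_0,T]$ has a subsequence that converges uniformly to a solution [12].

**Proposition B.** *Under (A1)–(A6), a barrier trajectory starts from every $\bar x\in[\partial\mathcal M]_-$.*

*Proof.* Choose $x_k\notin\mathcal M$ with $x_k\to\bar x$. By (A6) there are solutions $\xi_k$ starting from $x_k$ and times $s_k\in[t_0,T]$ with $\xi_k(s_k)\notin G$. Along a subsequence, $s_k\to s^*$ and $\xi_k$ converges uniformly to a solution $\xi$ starting from $\bar x$. Then $\xi(s^*)\notin G_-$, so $\xi$ first leaves $G_-$ at some time $\bar t\in(t_0,s^*]$, and $\xi(\bar t)\in G_0$.

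Let $t\in[t_0,\bar t)$. Proposition 1 gives $\xi(t)\in\mathcal M$. For large $k$ we have $t<s_k$, and hence $\xi_k(t)\notin\mathcal M$. Therefore $\xi(t)\in\partial\mathcal M\cap G_-$. ∎
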